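# Limits of Family-Wise Error Control in Confidence Region Tuning for Variable Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Gunes and Bondell (2012) tune a penalized regression by reporting the least penalized point of a level $1-\alpha$ confidence ellipsoid. When all coefficients are zero, the probability of selecting an irrelevant predictor is then $\alpha$. We determine how many nonzero coefficients this guarantee can tolerate. Consider the normal linear model with $\alpha$ fixed, $p\to\infty$ and $p/n$ bounded away from one. For every full-rank design and every estimator lying in the ellipsoid, the worst-case family-wise error rate over $q$-sparse coefficient vectors is asymptotically at least the power of the overall $F$ test at noncentrality $2q\log p$. The adaptive LASSO attains this bound on orthogonal designs. Thus no penalty keeps the error rate at $\alpha$ unless $q=o(\sqrt p/\log p)$.

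Uniformly over well-conditioned designs, the usual adaptive LASSO keeps the error rate at $\alpha$ if and only if $q=o(p^{1/4})$, while steeper weights recover the full range. The lower bound rests on a result that holds for arbitrary designs: a selection rule that avoids false selections must, in the worst case, omit signal of squared length $(2-o(1))\sigma^2q\log p$.

Keywords: Adaptive LASSO, Confidence region, Family-wise error rate, Minimax lower bound, Variable selection

## 1 Introduction

Methods such as the LASSO (Tibshirani, 1996) and the adaptive LASSO (Zou, 2006) produce a path of models, from which one must be chosen. Gunes and Bondell (2012) proposed stopping where the path enters a confidence region of level $1-\alpha$. The tuning parameter then has a direct meaning: if no predictor is relevant, the chance of selecting any is $\alpha$, whatever the penalty. They also proved selection consistency for a fixed number of predictors as $\alpha\to0$ at a suitable rate. In simulations with many relevant predictors, the method tended to select too few variables rather than too many.

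Their guarantee is control of the family-wise error rate in the weak sense. A user who reports a nonempty model needs the strong sense, in which the chance of including an irrelevant predictor is at most $\alpha$ whatever the values of the other coefficients. Since the approach allows any penalty, one might hope that some penalty, at least on some designs, delivers this.

Consider $n=2p$ observations, a 95% region and at most $q$ relevant predictors, and suppose that we may choose both the design and the penalty. Our results show that if $q\log p/\sqrt p$ tends to 1, 2 or 3, the smallest attainable worst-case error rate tends to 26%, 64% or 91%, respectively. It tends to 5% only if $q\log p/\sqrt p\to0$.

We obtain three results, all for normal errors and large $p$. First, we find the smallest worst-case error rate over all designs and all estimators in the ellipsoid. The procedure of Gunes and Bondell on an orthogonal design attains it asymptotically. Second, over designs with eigenvalues in a fixed interval around one, we find the exact sparsity order at which their procedure loses control. When $p/n$ is bounded away from one, this order is $p^{1/4}$. Raising the adaptive weights to the power $\log p$ moves it to the optimal $\sqrt p/\log p$. Third, we show that on every design, avoiding false selections costs a squared prediction error of at least $(2-o(1))\sigma^2q\log p$ in the worst case.

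The closest earlier lower bound is due to Song and Cheng (2018, Theorems 2.2 and 3.2). They show that avoiding false selections forces an error of order $q\log p$, with an unspecified constant, for the identity design and for designs with independent Gaussian entries. We obtain the sharp constant and remove all conditions on the design. The factor $2\log p$ is familiar from orthogonal problems (Donoho and Johnstone, 1994; Foster and George, 1994). Minimax lower bounds for sparse prediction need eigenvalue conditions or a suitably chosen design (Raskutti et al., 2011; Verzelen, 2012). Bellec (2018) gives lower bounds for every design, but for particular convex estimators.

It is classical that an overall test can reject without any single hypothesis being rejected (Gabriel, 1969), and that a preliminary $F$ test does not by itself give strong control (Hayter, 1986). McGough et al. (2025) study inference conditional on such a test. The scale $\sqrt p$ also appears in signal detection (Ingster et al., 2010), in confidence balls (Baraud, 2004) and in stopping rules based on residuals (Blanchard et al., 2018). We know of no earlier determination of the strong error rate of confidence region tuning.

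Section 2 sets up the problem. Section 3 gives the results on family-wise error, and Section 4 gives the bound on prediction error. Section 5 contains a discussion, and the proofs are in the Appendix.

## 2 Family-Wise Error under Confidence Region Tuning

### 2.1 The Setting

Let
$$Y=X\beta^0+\varepsilon,\qquad \varepsilon\sim N_n(0,\sigma^2I),\tag{1}$$
where $X$ is a fixed $n\times p$ matrix, and let $A=\{j:\beta_j^0\neq0\}$. An intercept can be projected out, which replaces $n$ by $n-1$. Except in Section 4, we assume that $n>p$ and that $X$ has full column rank.

Write $\hat\beta$ for the least squares estimator, $s^2$ for the residual mean square and $F_\alpha$ for the $1-\alpha$ quantile of $F_{p,n-p}$. The confidence ellipsoid is
$$\mathcal C_\alpha=\{\beta:\|X(\hat\beta-\beta)\|^2\le ps^2F_\alpha\}.\tag{2}$$
We call $\tilde\beta$ a *region estimator* if $\tilde\beta\in\mathcal C_\alpha$ almost surely. It may be randomized, and it may use knowledge of $\sigma$ and of the sparsity bound $q$. Minimizing any penalty over (2), convex or not and data dependent or not, gives a region estimator.

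The main example is the adaptive LASSO with exponent $\gamma>0$,
$$\tilde\beta^{(\gamma)}=\arg\min_{\beta\in\mathcal C_\alpha}\sum_{j=1}^p|\beta_j|/|\hat\beta_j|^\gamma,\tag{3}$$
for which the columns are scaled to have squared length $n$. Gunes and Bondell use $\gamma=1$.

Let $\tilde A=\{j:\tilde\beta_j\ne0\}$. For $1\le q\le p$, the worst-case family-wise error rate is
$$\mathrm{FWER}_q(\tilde\beta,X)=\sup_{\beta^0:\,|A|\le q}\Pr(\tilde A\not\subset A).\tag{4}$$
Taking $\beta^0=0$ shows that this is at least $\alpha$ for every region estimator.

### 2.2 Slack in the Region

The margin by which $\beta^0$ satisfies the constraint in (2) is
$$D=\{ps^2F_\alpha-\|X(\hat\beta-\beta^0)\|^2\}/\sigma^2 .$$
Its distribution function $\Psi(x)=\Pr(D<x)$ depends only on $n$, $p$ and $\alpha$, and $\Psi(0)=\alpha$. Most of our limits are taken with
$$\alpha\in(0,1)\text{ fixed},\qquad p\to\infty,\qquad n-p\to\infty.\tag{5}$$
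Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. Under (5), as verified in the Appendix,
$$\sup_x|\Psi(x)-\Phi(x/\tau-z_\alpha)|\to0,\qquad \tau=\sqrt{\frac{2pn}{n-p}}.\tag{6}$$
The power of the overall $F$ test at noncentrality $x=\|X\beta^0\|^2/\sigma^2$ has the same approximation. We always have $\sqrt{2p}\le\tau\le2p$, and $\tau$ is of order $\sqrt p$ when $p/n$ is bounded away from one.

### 2.3 Simple Example

An informal calculation suggests the answer. Take an orthogonal design, and place $q$ coefficients slightly less than $\sqrt{2\log p}$ standard errors from zero. Only a small fraction of them can be selected without also selecting a null predictor. Omitting the rest uses up about $2q\log p$ units of slack. A false selection is therefore forced when $D<2q\log p$.

On a correlated design, a few selected predictors may absorb the signal of many omitted ones, so correlation might appear to help. The next section shows that, asymptotically, it never does.

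## 3 Asymptotic Selection Theory

### 3.1 Arbitrary Designs and Penalties

**Theorem 1.** *Lower Bound for All Region Estimators: For each $\delta\in(0,1)$ there is a $p_0(\delta)$ with the following property. For all $n>p\ge p_0(\delta)$, $1\le q\le p$ and $\alpha\in(0,1)$, every full-rank $X$ and every region estimator $\tilde\beta$ in model (1),*
$$\mathrm{FWER}_q(\tilde\beta,X)\ \ge\ \Psi\{(2-\delta)q\log p\}-\delta .$$
*Conversely, if $X^TX=nI$, then for every $\gamma>0$,*
$$\mathrm{FWER}_q(\tilde\beta^{(\gamma)},X)\ \le\ \Psi(2q\log p)+(\log p)^{-1/2}.$$

**Corollary 1.** *The Best Attainable Error Rate: Under (5), for any sequence $1\le q\le p$,*
$$\inf_X\ \inf_{\tilde\beta}\ \mathrm{FWER}_q(\tilde\beta,X)=\Phi\Big(\frac{2q\log p}{\tau}-z_\alpha\Big)+o(1),$$
*where the infima are over full-rank designs and region estimators.*

Refitting the selected model does not change $\tilde A$, so the lower bound also covers the two-stage procedure of Gunes and Bondell. Theorem 1 is uniform in $\alpha$, and hence it also applies to the sequences of levels used in their consistency theorems.

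**Corollary 2.** *Confidence Levels Tending to One: Let $n\to\infty$ with $p\le n/2$, $\liminf q\log p/n>0$ and $n^{-1}\log\alpha_n\to0$. Then $\mathrm{FWER}_q\to1$ for every sequence of full-rank designs and region estimators at levels $1-\alpha_n$.*

### 3.2 The Adaptive LASSO on Well-Conditioned Designs

Fix $\kappa>1$. Let $\mathcal X_\kappa$ be the set of designs for which $X^TX/n$ has unit diagonal and all eigenvalues in $[1/\kappa,\kappa]$. Define
$$W_\gamma(q)=\sup_{X\in\mathcal X_\kappa}\mathrm{FWER}_q(\tilde\beta^{(\gamma)},X).$$

**Theorem 2.** *Exact Sparsity Range for the Usual Weights: Under (1) and (5), $W_1(q)\to\alpha$ if and only if $q^2/\tau\to0$. Also, $W_1(q)\to1$ if and only if $q^2/\tau\to\infty$.*

When $p/n$ is bounded away from one, the transition is at $q\asymp p^{1/4}$. There is no logarithmic factor, and the order is the same however close $\kappa$ is to one. The gap between Theorem 2 and Corollary 1 is due to the weights.

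**Theorem 3.** *Other Weights: Assume (1) and (5).*

*(a) Fix $\gamma>0$. Then $W_\gamma(q)\to\alpha$ if $q^{1+1/\gamma}\log p/\tau\to0$, and only if $q^{1+1/\gamma}/\tau\to0$. If $q^{1+1/\gamma}/\tau\to\infty$, then $W_\gamma(q)\to1$.*

*(b) Let $\gamma=\log p$. Then $W_\gamma(q)\to\alpha$ if and only if $q\log p/\tau\to0$. Also, $W_\gamma(q)\to1$ if and only if $q\log p/\tau\to\infty$.*

By Corollary 1, the sparsity range in part (b) is the largest possible for any region estimator on any design. The estimator is still a weighted LASSO and can be computed by the same path algorithms.

The negative statements for fixed $\gamma$ use a design in which one null predictor is correlated with the average of the relevant ones. This is a standard way to violate the irrepresentable condition (Zhao and Yu, 2006); see van de Geer et al. (2011) for the weighted version. In our example every relevant coefficient lies a power of $p$ standard errors from zero, so simple thresholding would recover the model.

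## 4 Estimation Accuracy

The lower bound in Theorem 1 follows from a result that does not involve confidence regions. In this section $n$ is arbitrary and $X$ may have any rank. A selection rule is any measurable, possibly randomized, map from the data to a set $\tilde A\subset\{1,\dots,p\}$. Let $P_B$ be the orthogonal projection onto the span of the columns indexed by $B$.

**Theorem 4.** *The Cost of Avoiding False Selections: For each $\delta\in(0,1)$ there is a $p_0(\delta)$ with the following property. Let $p\ge p_0(\delta)$ and $1\le q\le p$, let $X$ be any matrix with $p$ nonzero columns, and let $\tilde A$ be any selection rule in model (1). Then there is a $\beta^0$ with $|A|\le q$ for which*
$$\Pr\Big\{\tilde A\subset A\ \text{ and }\ \|(I-P_{\tilde A})X\beta^0\|^2\le(2-\delta)\sigma^2q\log p\Big\}\le\delta.\tag{7}$$

In particular, for such $p$, any estimator with $\mathrm{FWER}_q\le\alpha$ satisfies
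$$\sup_{|A|\le q}E\|X(\tilde\beta-\beta^0)\|^2\ge(1-\alpha-\delta)(2-\delta)\sigma^2q\log p .$$
Without the restriction on false selections, no such bound holds for all designs, since least squares has risk $\sigma^2\,\mathrm{rank}(X)$.

The constant 2 in (7) cannot be increased. On an orthogonal design, select the coefficients whose estimates exceed $\sqrt{2\log p}$ standard deviations in absolute value. The probability of a false selection tends to zero. The omitted signal has length at most $\sigma\sqrt{2q\log p}+\|P_A\varepsilon\|$, and $E\|P_A\varepsilon\|^2\le\sigma^2q$.

The proof distinguishes two kinds of design. If the columns have appreciable mass in a subspace of dimension much smaller than $q$, then tiny coefficients with aligned signs add up to a very large signal, yet no single predictor can be named safely. Otherwise we use random signs and coefficients just below the threshold of Section 2.3. Only a few predictors can then be named safely, and no small set of relevant predictors explains much of the signal.

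## 5 Discussion

We have found the sparsity range in which the confidence level of the ellipsoid can also be read as a strong family-wise guarantee. For $p/n$ bounded away from one, the best possible range is $q=o(\sqrt p/\log p)$. The original procedure achieves it on orthogonal designs. Uniformly over well-conditioned designs, its range is $q=o(p^{1/4})$.

The obstruction depends on the shape of the region. If (2) is replaced by the product of Bonferroni intervals, a weighted $L_1$ minimizer selects exactly those predictors whose intervals exclude zero. This gives strong control for every $q$, at the cost in accuracy described by Theorem 4.

These results do not conflict with the theorems of Gunes and Bondell, which hold $p$ and $\beta^0$ fixed. They are worst-case statements, and the values of $p_0(\delta)$ given by our proof are very large, so they make no numerical prediction at $p=20$ or $40$. For fixed $\gamma\ne1$, Theorem 3(a) leaves a logarithmic gap. We have not treated non-normal errors or generalized linear models.

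## Appendix

By rescaling, we take $\sigma=1$ and give the columns $x_1,\dots,x_p$ unit length. For $X\in\mathcal X_\kappa$, the eigenvalues of $X^TX$ then lie in $[1/\kappa,\kappa]$. A common rescaling of the columns, or of $Y$, does not change the support of (3).

Write $\ell=\log p\ge1$, $z=\sqrt{2\ell}$ and $P=P_{\{1,\dots,p\}}$, and let $\|\cdot\|_F$ be the Frobenius norm. By the union bound, the largest absolute value of $p$ centered normal variables with variances at most one exceeds $z$ with probability at most $\ell^{-1/2}$.

### A.1 Proof of Theorem 4

The first lemma uses the familiar device of revealing all but one of the relevant predictors; see, for example, Wainwright (2009).

**Lemma 1.** *Let $1\le k<p$ and $0<t\le z$. Let $A$ be a uniformly random set of size $k$, let $\xi\in\{-1,1\}^p$ be independent of $A$, and put $\beta_j^0=t\xi_j1\{j\in A\}$. For every selection rule,*
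$$E\big[|\tilde A|\,1\{\tilde A\subset A\}\big]\le\frac{2kp}{p-k+1}\exp\{-(z-t)^2/2\}.$$

*Proof.* Condition on $\xi$. Let $Q_B$ be the law of the data, including any randomization, when the mean is $\theta_B=t\sum_{i\in B}\xi_ix_i$. Generate $A=B\cup\{j\}$, with $B$ uniform of size $k-1$ and $j$ uniform outside $B$. Given $A$, the index $j$ is uniform on $A$. The left side therefore equals $k\Pr(j\in\tilde A\subset A)$, which is $k\,E\,Q_{B\cup\{j\}}(G_{B,j})$ with $G_{B,j}=\{\tilde A\setminus B=\{j\}\}$.

The likelihood ratio of $Q_{B\cup\{j\}}$ to $Q_B$ is $\exp(tZ-t^2/2)$, where $Z=\xi_jx_j^T(Y-\theta_B)$ is $N(t,1)$ under $Q_{B\cup\{j\}}$. Splitting according to whether $Z\le z$ gives
$$Q_{B\cup\{j\}}(G_{B,j})\le\exp\{-(z-t)^2/2\}\,\{pQ_B(G_{B,j})+1\}.$$
For fixed $B$ the events $G_{B,j}$ are disjoint, so $Q_B(G_{B,j})$ averages at most $1/(p-k+1)$ over $j\notin B$. The bound follows. ∎

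To prove the theorem, set
$$\eta=\delta/12,\qquad k=\min\{q,\lfloor(1-\eta)p\rfloor\},\qquad a=p^{\eta^2/2},\qquad d=k/\sqrt a.$$
Below, "for large $p$" refers to a threshold that depends only on $\delta$. For large $p$ we have $k\ge(1-2\eta)q$.

**Case 1.** *Some subspace $V$ of dimension at most $d$, with projection $P_V$, satisfies $p^{-1}\sum_j\|P_Vx_j\|^2\ge1/\ell$.*

Let $g$ be standard normal on $V$. Since $\|P_Vx_j\|\le1$,
$$E\,p^{-1}\sum_j|x_j^Tg|=\sqrt{2/\pi}\;p^{-1}\sum_j\|P_Vx_j\|>\frac1{2\ell},\qquad E\|g\|\le\sqrt d .$$
Hence there is a unit vector $w$ with $h:=p^{-1}\sum_j|x_j^Tw|\ge1/(2\ell\sqrt d)$.

Apply Lemma 1 with set size $k'=\lceil k/\ell\rceil\le q$, with $t=1/z$, and with fixed signs satisfying $\xi_jx_j^Tw=|x_j^Tw|$. Since $\exp\{-(z-t)^2/2\}\le3/p$,
$$\Pr(\emptyset\ne\tilde A\subset A)\le\frac{6k'}{p-k'+1}=O(1/\ell).$$

The sum $\sum_{j\in A}|x_j^Tw|$ is obtained by sampling numbers in $[0,1]$ without replacement. Its mean is $k'h\ge a^{1/4}\sqrt k/(2\ell^2)$, and its variance is at most $k'h$. By Chebyshev's inequality, with probability at least $1-8\ell^2a^{-1/4}$,
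$$\|X\beta^0\|^2\ge(w^TX\beta^0)^2\ge(tk'h/2)^2\ge\frac{\sqrt a\,k}{32\ell^5}.$$
For large $p$ this exceeds $2q\ell$, and then the event in (7) cannot occur with $\tilde A=\emptyset$. The probability in (7), averaged over $\beta^0$, is thus at most $O(1/\ell)+8\ell^2a^{-1/4}$. For large $p$ this is at most $\delta$, so some $\beta^0$ satisfies (7).

**Case 2.** *Every subspace $V$ of dimension at most $d$ satisfies $p^{-1}\sum_j\|P_Vx_j\|^2<1/\ell$.*

Apply Lemma 1 with set size $k$, with $t=(1-\eta)z$, and with independent fair signs. By Markov's inequality,
$$\Pr(\tilde A\subset A,\ |\tilde A|>k/a)\le\frac2{\eta a}.\tag{8}$$
Let $v=\sum_{j\in A}\xi_jx_j$, so that $X\beta^0=tv$. We have $E\|v\|^2=k$ and $E\|v\|^4\le3k^2$. The Paley–Zygmund inequality gives
$$\Pr\{\|v\|^2\ge(1-\eta)k\}\ge\eta^2/3.\tag{9}$$

Next we bound $\Delta=\max\{\|P_Bv\|^2:B\subset A,\ |B|\le k/a\}$. Let $H=\sum_{j\in A}x_jx_j^T$, and let $V$ be spanned by its leading $\min(\lfloor d\rfloor,n)$ eigenvectors. By the assumption of this case,
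$$\mathrm{tr}(P_VH)\le k/\ell+\sqrt d\,\|H-EH\|_F.$$
Each $x_jx_j^T$ has unit Frobenius norm, and sampling without replacement does not increase the variance of a sum. Hence $E\|H-EH\|_F^2\le k$, and
$$E\|P_Vv\|^2=E\,\mathrm{tr}(P_VH)\le k(1/\ell+a^{-1/4}).\tag{10}$$

Since $\mathrm{tr}\,H=k$, the remaining eigenvalues of $H$ are at most $k/d=\sqrt a$. So $v'=(I-P_V)v$ satisfies $E\{\exp(w^Tv')\mid A\}\le\exp(\sqrt a\|w\|^2/2)$ for every $w$. With $g$ an independent standard normal vector, and conditionally on $A$,
$$E\exp\Big(\frac{\|P_Bv'\|^2}{4\sqrt a}\Big)=E\exp\Big(\frac{g^TP_Bv'}{(2\sqrt a)^{1/2}}\Big)\le E\exp(\|P_Bg\|^2/4)\le2^{|B|/2}.$$
There are at most $(k+1)^{k/a}\le p^{k/a}$ admissible sets $B$. Jensen's inequality gives $E\max_B\|P_Bv'\|^2\le8k\ell/\sqrt a$. Together with (10), this yields
$$E\Delta\le2k\,(1/\ell+a^{-1/4}+8\ell a^{-1/2}).$$

For large $p$ it follows that $\Pr(\Delta>\eta k)\le\eta^2/12$. By (9), the event $\{\|v\|^2-\Delta\ge(1-2\eta)k\}$, which depends only on $\beta^0$, has probability at least $\eta^2/4$. By (8), it contains a $\beta^0$ under which
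$$\Pr(\tilde A\subset A,\ |\tilde A|>k/a)\le\frac8{\eta^3a},$$
and this is at most $\delta$ for large $p$. For this $\beta^0$, whenever $\tilde A\subset A$ and $|\tilde A|\le k/a$,
$$\|(I-P_{\tilde A})X\beta^0\|^2\ge t^2(\|v\|^2-\Delta)\ge2(1-\eta)^2(1-2\eta)^2q\ell>(2-\delta)q\ell .$$
This proves (7). ∎

### A.2 Optimality Conditions

From now on $X$ has full column rank and $n>p$.

**Lemma 2.** *Let $y$ lie in the span of $X_B$, let $0<R<\|y\|$, and let $b\in\mathbb R^B$ satisfy $\|y-X_Bb\|<R$. Consider minimizing $\sum_{i\in B}|\beta_i|/|b_i|^\gamma$ subject to $\|y-X_B\beta\|\le R$, with $\beta_i=0$ whenever $b_i=0$. The solution is unique. It is characterized by the existence of $\lambda>0$ such that $u=y-X_B\beta$ and $g_i=x_i^Tu$ satisfy*
$$\|u\|=R,\qquad|b_i|^\gamma|g_i|\le\lambda,\qquad|b_i|^\gamma\beta_ig_i=\lambda|\beta_i|\quad(i\in B).\tag{11}$$
*If also $X\in\mathcal X_\kappa$, $|B|\le q$ and $\|y-X_Bb\|\le R/2$, then*
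$$m:=\lambda^{1/(1+\gamma)}\ge\frac R{4\sqrt{\kappa q}}.\tag{12}$$

*Proof.* The point $b$ is strictly feasible and the origin is infeasible. The Karush–Kuhn–Tucker conditions are therefore necessary and sufficient, and the multiplier is positive. This gives (11). The solutions form a convex subset of the boundary of an ellipsoid, so there is only one.

For (12), write
$$R^2=u^T(y-X_Bb)+\sum_i(b_i-\beta_i)g_i.$$
The first term is at most $R^2/2$. If $|b_i|>m$, then $|g_i|\le m$, so the $i$th summand is at most $m|b_i-\beta_i|$. If $|b_i|\le m$, it is at most $m|g_i|$, because $\beta_ig_i\ge0$. Moreover, $\|b-\beta\|\le\frac32\sqrt\kappa R$ and $\|g\|\le\sqrt\kappa R$. Hence
$$R^2/2\le m\sqrt q\,(\|b-\beta\|^2+\|g\|^2)^{1/2}\le2m\sqrt{\kappa q}\,R.\qquad∎$$

For a given $\beta^0$, put
$$T=ps^2F_\alpha,\qquad y=P_AY,\qquad e=(P-P_A)\varepsilon,\qquad S=T-\|e\|^2.$$
The variables $T$, $y$ and $e$ are independent, and $S=D+\|P_A\varepsilon\|^2\ge D$. When $S>0$, write $R=\sqrt S$. A vector $\beta$ supported in $A$ belongs to $\mathcal C_\alpha$ exactly when $\|y-X\beta\|^2\le S$. For the estimator (3), we then have the following facts.

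(i) If $S<0$, then $\tilde A\not\subset A$.

(ii) If $S\ge\|y\|^2$, then $\tilde A=\emptyset$.

(iii) If $0<S<\|y\|^2$, then $\tilde A\subset A$ if and only if some $(\beta,\lambda)$ satisfies (11) with $B=A$ and $b=\hat\beta_A$, together with
$$|\hat\beta_j|^\gamma\,|x_j^T(e+u)|\le\lambda\qquad\text{for all }j\notin A.\tag{13}$$

Fact (iii) is Lemma 2 applied to the full problem, which has response $PY$, radius $\sqrt T$ and $b=\hat\beta$. A vector supported in $A$ has residual $e+u$ in that problem, and $e$ is orthogonal to the columns in $A$.

### A.3 Proofs of (6), Theorem 1 and the Corollaries

*Proof of (6).* Write
$$D=p(F_\alpha-1)+pF_\alpha(s^2-1)-(\|P\varepsilon\|^2-p).$$
Under (5), $F_\alpha\to1$. The two random terms are independent and asymptotically normal, with total variance $(1+o(1))\tau^2$. The identity $\Pr(D<0)=\alpha$ then forces $p(F_\alpha-1)/\tau\to z_\alpha$. So $D/\tau\to_d N(z_\alpha,1)$, which gives (6).

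The power of the $F$ test at noncentrality $x$ is $\Pr(D<x+2\sqrt x\,Z)$ for a standard normal $Z$. Since $\sqrt x=o(x+\tau)$ uniformly in $x\ge0$, it has the same approximation. ∎

*Proof of Theorem 1.* Take the $\beta^0$ supplied by Theorem 4 with $\delta/2$ in place of $\delta$, and let $N=\|X(\beta^0-\tilde\beta)\|$. Then $N\ge\|(I-P_{\tilde A})X\beta^0\|$. If $\tilde A\subset A$, membership in $\mathcal C_\alpha$ gives
$$D\ge\|X(\beta^0-\tilde\beta)+P_A\varepsilon\|^2-\|P_A\varepsilon\|^2\ge N^2-2N\|P_A\varepsilon\|.$$
By Markov's inequality, $\|P_A\varepsilon\|^2\le q\sqrt\ell$ with probability at least $1-\ell^{-1/2}$. Outside an event of probability $\delta/2+\ell^{-1/2}$, the inclusion $\tilde A\subset A$ therefore implies, for large $p$,
$$D\ge(1-2\ell^{-1/4})(2-\delta/2)q\ell\ge(2-\delta)q\ell .$$
This proves the lower bound.

Now let the columns be orthonormal, and suppose that $\tilde\beta^{(\gamma)}\neq0$. By (11) for the full problem, the $j$th coefficient is $\hat\beta_j$ soft-thresholded at $\lambda/|\hat\beta_j|^\gamma$. It is nonzero exactly when $|\hat\beta_j|>m$, and it differs from $\hat\beta_j$ by at most $\min(|\hat\beta_j|,m)$. Hence $T\le\|e\|^2+qm^2$. If $\tilde A\not\subset A$ and $\max_{j\notin A}|\hat\beta_j|\le z$, then $m<z$, and so $D\le S<2q\ell$. This proves the upper bound. ∎

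*Proof of Corollary 1.* Combine Theorem 1 with (6). Then note that $\Phi\{(2-\delta)x-z_\alpha\}\to\Phi(2x-z_\alpha)$ uniformly in $x\ge0$ as $\delta\to0$. ∎

*Proof of Corollary 2.* The assumptions force $p\to\infty$. For fixed $\eta\in(0,1)$, the probabilities $\Pr(\chi_p^2>p+\eta n)$ and $\Pr(s^2<1-\eta)$ are exponentially small in $n$. Their sum is eventually below $\alpha_n$, so $pF_{\alpha_n}\le(p+\eta n)/(1-\eta)$. Since $\eta$ is arbitrary, $pF_{\alpha_n}\le p+o(n)$, and hence $\max(D,0)=o_P(n)$. Thus $\Psi(q\ell)\to1$, and Theorem 1 applies. ∎

### A.4 An Upper Bound for Every Exponent

Let $X\in\mathcal X_\kappa$ and $L=(X^TX)^{-1}X^T$, which has operator norm at most $\sqrt\kappa$. Then $\hat\beta=Ly+Le$, where $Ly$ is supported in $A$ and $XLy=y$. Each $(Le)_j$ has variance at most $\kappa$. If $|A|\le q$, the event
$$\mathcal G=\Big\{\max_j|(Le)_j|\le\sqrt{2\kappa\ell},\quad\max_j|x_j^Te|\le\sqrt{2\ell},\quad\|(Le)_A\|^2\le\kappa q\ell\Big\}$$
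has probability at least $1-3\ell^{-1/2}$.

**Lemma 3.** *For every $\gamma>0$,*
$$W_\gamma(q)\le\Psi\{32\kappa^2(64\kappa q)^{1/\gamma}q\ell\}+3\ell^{-1/2}.$$

*Proof.* Since $S\ge D$, it suffices to show that $\tilde A\subset A$ when $\mathcal G$ holds and $S\ge32\kappa^2(64\kappa q)^{1/\gamma}q\ell$. By (ii), we may assume that $S<\|y\|^2$.

We have $\|y-X_A\hat\beta_A\|\le\kappa\sqrt{q\ell}\le R/2$, so Lemma 2 applies with $B=A$. By (12), $m^2\ge2\kappa\ell(64\kappa q)^{1/\gamma}$. Using (12) again,
$$\lambda=m\cdot m^\gamma\ge\frac R{4\sqrt{\kappa q}}\,(2\kappa\ell)^{\gamma/2}\,8\sqrt{\kappa q}=2R\,(2\kappa\ell)^{\gamma/2}.$$
For $j\notin A$, we have $|\hat\beta_j|\le\sqrt{2\kappa\ell}$ and $|x_j^T(e+u)|\le\sqrt{2\ell}+R\le2R$. Thus (13) holds. ∎

### A.5 Removing the Logarithm when $\gamma=1$

Lemma 3 allows the largest null estimate to occur at the predictor most correlated with $u$. We now show that $u$ depends too weakly on $e$ for this to be likely. In this subsection $\gamma=1$, and $C$ and $C_1$ depend only on $\kappa$.

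**Lemma 4.** *Fix $X\in\mathcal X_\kappa$, a set $A$ with $|A|\le q$, a vector $y$ in the span of $X_A$, and $0<R<\|y\|$. Let $\Pi$ be the projection of $\mathbb R^A$ onto the ball of radius $R/(2\sqrt\kappa)$ about the origin. For $v\in\mathbb R^A$, let $U(v)$ be the residual $u$ of Lemma 2 with $B=A$ and $b=(Ly)_A+\Pi v$. Then $U$ is Lipschitz with constant $16\kappa^2q$. Moreover, if $e'\sim N(0,P-P_A)$, then*
$$E\sum_{j=1}^p(Le')_j^2\,\big[x_j^TU\{(Le')_A\}\big]^2\le C(R^2+q^2).\tag{14}$$

*Proof.* The vector $b$ ranges over a closed ball $\mathcal B$ on which $\|y-X_Ab\|\le R/2$. By (12), $\lambda\ge\lambda_0:=R^2/(16\kappa q)$. Let $J\ne\emptyset$ be the support of the solution and $\zeta$ its vector of signs. For $i\in J$ we have $|b_i||g_i|=\lambda$ and $|g_i|\le R$. Hence $|b_i|\ge\lambda_0/R$ on $J$, and $\lambda$ is bounded above on $\mathcal B$.

The solutions are also bounded, and the conditions (11) are preserved under limits. By uniqueness, $u$ is therefore a continuous function of $b\in\mathcal B$.

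By (11), $(I-P_J)u=(I-P_J)y$ and $P_Ju=\lambda f(b)$, where
$$f(b)=X_J(X_J^TX_J)^{-1}(\zeta_i/|b_i|)_{i\in J}.$$
Since $\|u\|=R$, the number $r_J=\lambda\|f(b)\|$ equals $\{R^2-\|(I-P_J)y\|^2\}^{1/2}$, which does not depend on $b$ for given $J$. So, at points with pattern $(J,\zeta)$,
$$u=u_{J,\zeta}(b):=(I-P_J)y+r_J\,f(b)/\|f(b)\|.$$
The function $u_{J,\zeta}$ depends only on $b_J$, and it is smooth where those coordinates are nonzero. At a point with this pattern, for $i\in J$,
$$\Big\|\frac{\partial u_{J,\zeta}}{\partial b_i}\Big\|\le\lambda\Big\|\frac{\partial f}{\partial b_i}\Big\|\le\frac{\sqrt\kappa\,\lambda}{b_i^2}=\frac{\sqrt\kappa\,g_i^2}\lambda.$$
Because $\sum_ig_i^4\le\kappa R^4$, the Jacobian satisfies
$$\|\nabla u_{J,\zeta}\|_F\le\kappa R^2/\lambda_0=16\kappa^2q.\tag{15}$$

Let $\Omega_{J,\zeta}$ be the closure of the set of points with pattern $(J,\zeta)$. The bound $|b_i|\ge\lambda_0/R$ on $J$, the identity $u=u_{J,\zeta}$ and (15) all extend to $\Omega_{J,\zeta}$ by continuity. These finitely many closed sets cover $\mathcal B$. Thus every point of $\mathcal B$ sufficiently near a given $b$ shares one of them with $b$, and the pointwise Lipschitz constant of $u$ is everywhere at most $16\kappa^2q$. Since $\mathcal B$ is convex and $\Pi$ is a contraction, the first claim follows.

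Now consider $\bar U(w)=U\{(Lw)_A\}$ as a function on the range of $P-P_A$. The map from $w$ to $b$ is $\sqrt\kappa$-Lipschitz. Two locally Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Applying this to each pattern and using (15), we obtain $\|\nabla\bar U\|_F\le16\kappa^{5/2}q$ almost everywhere. With $\varphi_j=x_j^T\bar U$, it follows that
$$\sum_j\varphi_j^2\le\kappa R^2,\qquad\sum_j\|\nabla\varphi_j\|^2\le256\kappa^6q^2.$$

For a standard normal $Z$ and a bounded Lipschitz $\varphi$, integration by parts gives
$$EZ^2\varphi^2=E\varphi^2+2EZ\varphi\varphi'\le E\varphi^2+\tfrac12EZ^2\varphi^2+2E(\varphi')^2.$$
Thus $EZ^2\varphi^2\le2E\varphi^2+4E(\varphi')^2$. Each $(Le')_j$ is the coordinate of $e'$ along a unit vector in the range of $P-P_A$, multiplied by a constant of size at most $\sqrt\kappa$. Conditioning on the orthogonal coordinates, we get
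$$E(Le')_j^2\varphi_j^2\le\kappa\,(2E\varphi_j^2+4E\|\nabla\varphi_j\|^2).$$
Summing over $j$ proves (14). ∎

**Lemma 5.** *Assume (5) and $q^2=O(\tau)$. There is a $C_1\ge1$ such that, for every fixed $K>C_1$,*
$$1-W_1(q)\ge(1-C_1/K)\{1-\Psi(Kq^2)\}-o(1).$$

*Proof.* All bounds below are uniform over $X\in\mathcal X_\kappa$ and $\beta^0$ with $|A|\le q$. Since $\tau\le2p$, we have $q=O(\sqrt p)$.

Let $\varrho$ be an independent copy of $\|e\|$, and set $e'=\varrho\,e/\|e\|$. Then $e'\sim N(0,P-P_A)$, and $e'$ is independent of $(y,S)$. Also $e'=(1+h)e$ with $h=O_P(p^{-1/2})$. So the event $\mathcal G'=\mathcal G\cap\{|h|\le p^{-1/3}\}$ has probability tending to one.

Suppose that $Kq^2+q\ell^2\le S<\|y\|^2$, and define $U$ as in Lemma 4. Put
$$\lambda_0=\frac S{16\kappa q}\ge\frac{q+\ell^2}{16\kappa},\qquad M=\max_j|(Le')_j|\,\big|x_j^TU\{(Le')_A\}\big|.$$
By (14) and Markov's inequality,
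$$\Pr(M>\lambda_0/4\mid y,S)\le\frac{16C(S+q^2)}{\lambda_0^2}\le\frac{C_1q^2}S\le\frac{C_1}K.$$

On $\mathcal G'$ and for large $p$, the projection $\Pi$ leaves $(Le)_A$ unchanged. The residual for $b=\hat\beta_A$ is therefore $u=U\{(Le)_A\}$, and its multiplier satisfies $\lambda\ge\lambda_0$. By the Lipschitz bound and $q=O(\sqrt p)$,
$$\|u-U\{(Le')_A\}\|\le16\kappa^2q\,p^{-1/3}\sqrt{\kappa q\ell}=o(q/\sqrt\ell).$$
For $j\notin A$ we have $|\hat\beta_j|\le\min\{\sqrt{2\kappa\ell},\,2|(Le')_j|\}$. Hence, for large $p$,
$$|\hat\beta_j|\,|x_j^T(e+u)|\le2\sqrt\kappa\,\ell+o(q)+2M\le\lambda_0/2+2M.$$
So (13) holds on $\mathcal G'$ whenever $M\le\lambda_0/4$. Together with (ii), this gives
$$\Pr(\tilde A\subset A)\ge(1-C_1/K)\Pr(S\ge Kq^2+q\ell^2)-o(1).$$
Finally, $S\ge D$ and $q\ell^2=o(\tau)$, so (6) completes the proof. ∎

### A.6 A Design on Which Control Fails

**Lemma 6.** *Fix $\gamma>0$ and assume (5). Let $k$ be a sequence of integers with $k^{1+1/\gamma}/\tau\to\omega\in(0,\infty)$. There is a constant $C_0$, depending only on $\kappa$ and $\gamma$, such that for every $c>0$,*
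$$\liminf W_\gamma(k)\ge\alpha+\{\Phi(c^2\omega/4-z_\alpha)-\alpha\}\cdot2\Phi(-C_0c).$$

*Proof.* Note that $k\to\infty$ and $k=o(\tau)$, so eventually $k<p$. Let $\rho=1-1/\kappa$, and take orthonormal vectors $v_1,\dots,v_p$. Define
$$x_j=v_j\quad(j<p),\qquad x_p=\frac\rho{\sqrt k}\sum_{i\le k}v_i+\sqrt{1-\rho^2}\,v_p.$$
The eigenvalues of $X^TX$ are $1$ and $1\pm\rho$, so $X\in\mathcal X_\kappa$. Let $A=\{1,\dots,k\}$, and put $\beta_i^0=\mu:=c\,k^{1/(2\gamma)}$ on $A$. With $Z_j=v_j^T\varepsilon$ and $y_i=\mu+Z_i$,
$$\hat\beta_p=\frac{Z_p}{\sqrt{1-\rho^2}},\qquad\hat\beta_i=y_i-\frac{\rho\hat\beta_p}{\sqrt k}\quad(i\le k).$$
With probability tending to one, $|Z_p|\le\tau^{1/8}$ and all $y_i$ and $\hat\beta_i$ with $i\le k$ lie in $[\mu/2,3\mu/2]$. We work on this event.

Suppose that $\sqrt\tau\le S<k\mu^2/4$ and $\tilde A\subset A$. Then $S<\|y\|^2$, so (iii) applies. By (11), $g_i=\min(y_i,\lambda/\hat\beta_i^\gamma)$ for $i\le k$. The second term is the smaller for at least one $i$, because the solution is nonzero. Thus $g_*:=\lambda(3\mu/2)^{-\gamma}\le3\mu/2$, and it follows that
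$$g_*/3\le g_i\le3^\gamma g_*\qquad(i\le k).$$
In particular, $\sqrt k\,g_*\ge3^{-\gamma}R\ge3^{-\gamma}\tau^{1/4}$. For large $p$,
$$x_p^T(e+u)\ge\rho\sqrt k\,g_*/3-|Z_p|\ge\rho\sqrt k\,g_*/6.$$
Condition (13) for $j=p$ now gives $|\hat\beta_p|^\gamma\le6(3\mu/2)^\gamma/(\rho\sqrt k)$. Hence $|Z_p|\le C_0c$, where $C_0=\frac32(6/\rho)^{1/\gamma}$.

Combining this with (i), we obtain
$$\Pr(\tilde A\not\subset A)\ge\Pr(S<0)+\Pr\big(\sqrt\tau\le S<k\mu^2/4,\ |Z_p|>C_0c\big)-o(1).$$
Here $S=D+O_P(k)$, and $S+Z_p^2$ is independent of $Z_p$. So $(S/\tau,Z_p)$ converges in distribution to a pair of independent $N(z_\alpha,1)$ and $N(0,1)$ variables. Since $k\mu^2/\tau\to c^2\omega$, the result follows. ∎

### A.7 Proofs of Theorems 2 and 3

Recall that $W_\gamma(q)$ is at least $\alpha$ and is nondecreasing in $q$.

First fix $\gamma$. If $q^{1+1/\gamma}/\tau\ge\omega>0$ along a subsequence, apply Lemma 6 with $k=\lfloor(\omega\tau)^{\gamma/(1+\gamma)}\rfloor\le q$. This shows that $\liminf W_\gamma(q)>\alpha$ along that subsequence. If $q^{1+1/\gamma}/\tau\to\infty$, every $\omega$ is available. Letting $\omega\to\infty$ and then $c\to0$ gives $W_\gamma(q)\to1$. These are the negative statements of Theorems 2 and 3(a). The sufficient condition in Theorem 3(a) follows from Lemma 3 and (6).

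Next let $\gamma=1$. If $q^2/\tau\to0$, Lemma 5 gives $\limsup W_1(q)\le1-(1-C_1/K)(1-\alpha)$ for every $K>C_1$. Hence $W_1(q)\to\alpha$. If $q^2/\tau$ is bounded along a subsequence, Lemma 5 with $K=2C_1$, together with (6), keeps $W_1(q)$ away from one along it. This completes the proof of Theorem 2.

Finally, let $\gamma=\ell$. Then $(64\kappa q)^{1/\gamma}$ is bounded, because $q\le p$. By Corollary 1, Lemma 3 and (6), there is a constant $C_2$ depending only on $\kappa$ such that
$$\Phi(2q\ell/\tau-z_\alpha)-o(1)\le W_\gamma(q)\le\Phi(C_2q\ell/\tau-z_\alpha)+o(1).$$
Both equivalences in Theorem 3(b) follow. ∎

## References

Baraud, Y. (2004), "Confidence Balls in Gaussian Regression," *Annals of Statistics*, 32, 528–551.

Bellec, P. C. (2018), "The Noise Barrier and the Large Signal Bias of the Lasso and Other Convex Estimators," arXiv:1804.01230.

Blanchard, G., Hoffmann, M., and Reiß, M. (2018), "Early Stopping for Statistical Inverse Problems via Truncated SVD Estimation," *Electronic Journal of Statistics*, 12, 3204–3231.

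Donoho, D. L. and Johnstone, I. M. (1994), "Ideal Spatial Adaptation by Wavelet Shrinkage," *Biometrika*, 81, 425–455.

Foster, D. P. and George, E. I. (1994), "The Risk Inflation Criterion for Multiple Regression," *Annals of Statistics*, 22, 1947–1975.

Gabriel, K. R. (1969), "Simultaneous Test Procedures: Some Theory of Multiple Comparisons," *Annals of Mathematical Statistics*, 40, 224–250.

Gunes, F. and Bondell, H. D. (2012), "A Confidence Region Approach to Tuning for Variable Selection," *Journal of Computational and Graphical Statistics*, 21, 295–314.

Hayter, A. J. (1986), "The Maximum Familywise Error Rate of Fisher's Least Significant Difference Test," *Journal of the American Statistical Association*, 81, 1000–1004.

Ingster, Y. I., Tsybakov, A. B., and Verzelen, N. (2010), "Detection Boundary in Sparse Regression," *Electronic Journal of Statistics*, 4, 1476–1526.

McGough, O., Witten, D., and Kessler, D. (2025), "Conditional Inference for F-Screening in Linear Regression," arXiv:2505.23113.

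Raskutti, G., Wainwright, M. J., and Yu, B. (2011), "Minimax Rates of Estimation for High-Dimensional Linear Regression over $\ell_q$-Balls," *IEEE Transactions on Information Theory*, 57, 6976–6994.

Song, Q. and Cheng, G. (2018), "Optimal False Discovery Control of Minimax Estimator," arXiv:1812.10013.

Tibshirani, R. (1996), "Regression Shrinkage and Selection via the Lasso," *Journal of the Royal Statistical Society, Series B*, 58, 267–288.

van de Geer, S., Bühlmann, P., and Zhou, S. (2011), "The Adaptive and the Thresholded Lasso for Potentially Misspecified Models (and a Lower Bound for the Lasso)," *Electronic Journal of Statistics*, 5, 688–749.

Verzelen, N. (2012), "Minimax Risks for Sparse Regressions: Ultra-High Dimensional Phenomenons," *Electronic Journal of Statistics*, 6, 38–90.

Wainwright, M. J. (2009), "Information-Theoretic Limits on Sparsity Recovery in the High-Dimensional and Noisy Setting," *IEEE Transactions on Information Theory*, 55, 5728–5741.

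Zhao, P. and Yu, B. (2006), "On Model Selection Consistency of Lasso," *Journal of Machine Learning Research*, 7, 2541–2563.

Zou, H. (2006), "The Adaptive Lasso and Its Oracle Properties," *Journal of the American Statistical Association*, 101, 1418–1429.
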